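\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Infinite divisibility of the geodesic Normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\begin{minipage}{12cm}
\centerline{\bf Abstract}
We determine when the geodesic Normal distribution is infinitely divisible. On the unit circle, this happens if and only if the concentration is at most a critical value $\gamma_c\approx0.045$, given by an explicit equation in the trigonometric moments. Although the distribution is symmetric, every L\'evy process that produces it has infinitely many small jumps in one direction and finitely many in the other. We construct such a process explicitly. We then settle the question on every compact connected Lie group with a bi-invariant metric: the distribution is infinitely divisible if and only if the group is an orthogonal product of sufficiently short circles.
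\end{minipage}
\end{center}

\bigskip
An angular error is often modelled as the accumulation of many small independent rotations. The laws that arise in this way are the infinitely divisible ones, namely those having an $n$-th convolution root for every $n$. The wrapped Normal distribution is clearly one of them. For the von~Mises distribution $vM(\mu,\kappa)$, the property was proved by Lewis \cite{Lew76} for $\kappa<0.16$ and by Kent \cite{Ken77} for all $\kappa$.

A third analogue of the Gaussian law is the geodesic Normal distribution $gN(\mu,\gamma)$ of Pennec \cite{Pen06}, with density
$$
f(\theta;\mu,\gamma)=k^{-1}(\gamma)\,e^{-\frac\gamma2 d_G(\mu,\theta)^2}.
$$
Here $d_G$ is the geodesic distance, $k(\gamma)$ is a normalizing constant, and $\gamma>0$ throughout. Coeurjolly and Le~Bihan \cite{CL12} computed its trigonometric moments on the circle and compared it with the von~Mises distribution, property by property. We ask whether the analogy extends to infinite divisibility.

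We are not aware of earlier work on this question, and the closest results suggest a negative answer. The kernel $e^{-\gamma d_G^2/2}$ is never positive definite on the circle (Da~Costa, Mostajeran and Ortega \cite{DMO23}; see also \cite{Woo95,Gne13}), on non-simply-connected closed manifolds \cite{Li24}, or on compact symmetric spaces \cite{DMOS23}. Hence a $gN$ distribution centred at the identity of a compact connected Lie group has no \emph{symmetric} convolution square root. These results say nothing about asymmetric roots.

Our main conclusion is that asymmetric roots change the answer. On the circle, $gN(\mu,\gamma)$ is infinitely divisible exactly when $\gamma\le\gamma_c$, where $0.044<\gamma_c<0.046$ (Theorem~\ref{thm-circle}). The reason is the corner of the density at the antipode of $\mu$. Seen from that point, the $p$-th trigonometric moment behaves like a positive multiple of $-1/p^2$. The minus sign destroys positive definiteness. But $-1/p^2=1/(-ip)^2$ is also the behaviour at infinity of the characteristic function of a Gamma law of shape $2$, which is infinitely divisible and one-sided. A finite analogue is known: a symmetric Markov matrix with a double negative eigenvalue may have a non-symmetric generator \cite{Dav10,RF18}. We also prove that the circle accounts for all examples among compact connected Lie groups (Theorem~\ref{thm-group}). On a non-abelian group, or on a flat torus that is not rectangular, no $gN$ distribution is infinitely divisible.

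Section~\ref{sec-id} recalls the classical results that we use. Section~\ref{sec-mom} studies the trigonometric moments and defines $\gamma_c$. The circle is treated in Section~\ref{sec-circle}, and compact Lie groups in Section~\ref{sec-group}.

\section{Classical results on infinitely divisible distributions}\label{sec-id}

A $gN$ density has a unique maximum, so it is invariant under no non-trivial translation. We state the results below for laws with the latter property, which removes the usual idempotent factor.

\subsubsection*{The circle and flat tori}

Such a law on the circle is infinitely divisible if and only if its trigonometric moments are $e^{\Theta_p}$, $p\in\Z$, with
$$
\Theta_p=ibp-\frac{\sigma^2p^2}2+\int_{(0,2\pi)}(e^{ipx}-1-ip\sin x)\,\nu(dx),
$$
where $b,\sigma\in\R$ and $\nu$ is a positive measure integrating $1-\cos x$ \cite[Chapter~IV]{Par67}. The L\'evy measure $\nu$ is in general not unique. As in \cite{Joh66,Lew76}, we work with the second differences
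\begin{equation}\label{eq-diff}
2\Theta_p-\Theta_{p+1}-\Theta_{p-1}=\sigma^2+\int e^{ipx}\,2(1-\cos x)\,\nu(dx).
\end{equation}
On a flat torus, the same theorem shows that the Fourier coefficients $c_\lambda$ of an infinitely divisible law do not vanish, and that $\psi(\lambda)=-\log|c_\lambda|$ is the sum of a nonnegative quadratic form and of $\int(1-\cos\lambda\cdot x)\nu(dx)$. Hence $\psi(\lambda+\xi)+\psi(\lambda-\xi)-2\psi(\lambda)\ge-2\psi(\xi)$, that is,
\begin{equation}\label{eq-ineq}
|c_{\lambda+\xi}\,c_{\lambda-\xi}|\le|c_\lambda|^2/|c_\xi|^2 .
\end{equation}

\subsubsection*{Compact connected Lie groups}

An infinitely divisible law on such a group is the value at time one of a continuous convolution semigroup $(P_t)$ \cite{DM92}, and in our case $P_0$ is the Dirac mass at the identity $1$. By Hunt's theorem \cite{Hun56}, there are elements $Y_i$ of the Lie algebra and a positive measure $\nu$ integrating $d_G(1,\cdot)^2$ such that
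\begin{equation}\label{eq-hunt}
\mathcal Lh:=\frac d{dt}\Big|_{t=0}\int h\,dP_t=\sum_iY_i^2h(1)+\int\big(h-h(1)\big)\,d\nu
\end{equation}
for every smooth $h$ with a critical point at $1$. We also use a theorem of Ragozin \cite{Rag72}. At a non-central element of a compact connected simple Lie group, the irreducible characters divided by their dimensions tend to $0$ as the highest weight tends to infinity.

\section{Trigonometric moments and the critical concentration}\label{sec-mom}

Let $\theta\sim gN(\mu,\gamma)$ on the unit circle, and let $X=\theta-\mu+\pi\pmod{2\pi}$ be the angle measured from the antipode. Then $X/2\pi$ has density $u/Z$ on $[0,1]$, where
$$
\beta:=2\pi^2\gamma,\qquad u(y):=e^{\beta y(1-y)},\qquad Z=Z(\beta):=\int_0^1u(y)\,dy=\sum_{j\ge0}\frac{j!}{(2j+1)!}\,\beta^j .
$$
The moments $c_p:=E[e^{ipX}]$ are real. They equal $(-1)^pe^{-ip\mu}\varphi_p$, where $\varphi_p=E[e^{ip\theta}]$ is expressed through the error function in \cite[Proposition~1]{CL12}. We define $r_p$ and $D$ by
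$$
c_p=-\frac{\gamma}{Z}\,\frac{r_p}{p^2}\quad(p\ge1),\qquad\qquad D(\beta):=\frac{Z}{2\beta}\prod_{p\ge1}r_p^2 .
$$

\subsubsection*{Estimates for the moments}

\begin{lemma}\label{lem-r}${ }$\\
$(i)$ We have $r_p=1+O(p^{-2})$ and, for $0\le y\le1$,
$$\sum_{p\ge1}(r_p-1)\cos2\pi py=\frac{u''(y)+2\beta}{4\beta}.\qquad\mbox{In particular }\ \sum_{p\ge1}(r_p-1)=\frac\beta4 .$$
$(ii)$ If $\beta\le1$, then $r_p\ge1$ for all $p$. If $\beta\le3$, then $r_p>0$ for all $p$.\\
$(iii)$ We have $r_1=\sum_{j\ge0}a_j\beta^j$ with $0<a_j\le2\pi^2\frac{(j+1)!}{(2j+3)!}$ and
$$a_0=1,\qquad a_1=0.15198\ldots,\qquad a_2=0.013167\ldots,\qquad a_3=0.000819\ldots$$
Moreover, the mean resultant length $|c_1|$ increases with $\gamma$.
\end{lemma}

\begin{proof}
For $h\in C^2[0,1]$, two integrations by parts give
\begin{equation}\label{eq-ipp}
\int_0^1h(y)\cos2\pi py\,dy=\frac1{4\pi^2p^2}\int_0^1h''(y)(1-\cos2\pi py)\,dy .
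\end{equation}
We apply this to $u$ and then to $u''$. Since $\int_0^1u''=-2\beta$, we obtain
\begin{equation}\label{eq-r}
r_p-1=\frac1{2\beta}\int_0^1u''(y)\cos2\pi py\,dy=\frac1{4\pi^2p^2}\int_0^1W(y)(1-\cos2\pi py)\,dy,
\end{equation}
where, with $s=\beta(1-2y)^2\in[0,\beta]$,
$$W:=\frac{u^{(4)}}{2\beta}=\frac\beta2\,(s^2-12s+12)\,e^{(\beta-s)/4}.$$
Thus $(i)$ is the Fourier expansion of $u''$, together with $u''(0)=\beta^2-2\beta$. The quadratic factor is positive for $s\le1$ and at least $-15$ for $s\le3$. So $W>0$ if $\beta\le1$, and $W\ge-\frac{45}2e^{1/2}>-4\pi^2$ if $\beta\le3$. This proves $(ii)$.

Expanding $u$ in powers of $\beta$ gives
$$a_j=-\frac{2\pi^2}{(j+1)!}\int_0^1\big(y(1-y)\big)^{j+1}\cos2\pi y\,dy .$$
The upper bound follows from $|\cos|\le1$. The integral is negative because, on $[0,\frac12]$, the first factor increases while the second decreases and has mean zero. By \eqref{eq-ipp}, $a_0=1$ and $4\pi^2a_j=(4j+2)a_{j-1}-a_{j-2}$ for $j\ge1$, with $a_{-1}=0$. This gives the stated values. Finally, take $\mu=0$ and $\theta\in(-\pi,\pi)$. The derivative of $|c_1|=E[\cos\theta]$ in $\gamma$ is $-\frac12Cov(\cos\theta,\theta^2)>0$.
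\end{proof}

\subsubsection*{The critical concentration}

\begin{proposition}\label{prop-crit}
The equation $D(\beta)=1$ has a smallest positive solution $\beta_c$, and $0.87<\beta_c<0.9$. Moreover, $D>1$ on $(0,\beta_c)$ and $D<1$ on $(\beta_c,2.85]$. For $\beta\ge2.85$, we have $|c_1|>e^{-2}$.
\end{proposition}

We set $\gamma_c:=\beta_c/2\pi^2$, so that $0.044<\gamma_c<0.046$. Truncating the expansion $\log D=-\log2\beta+\frac{2\beta}3-\frac{\beta^2}{45}-\frac{\beta^3}{810}+\cdots$ gives the numerical value $\gamma_c\approx0.0449$, which is not used in the proofs.

\begin{proof}
We first show that $D$ is strictly decreasing on $(0,1]$. Here primes denote derivatives in $\beta$. On this interval,
$$\frac{\partial W}{\partial\beta}=\frac u2\Big(3s^2-24s+12+\beta y(1-y)(s^2-12s+12)\Big)\ge-\frac92e^{1/4}>-6 .$$
So \eqref{eq-r} gives $r_p'>-1/6$, and $r_p'=O(p^{-2})$ uniformly. By Lemma~\ref{lem-r},
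$$\sum_p\frac{r_p'}{r_p}=\frac14-\sum_pr_p'\Big(1-\frac1{r_p}\Big)\le\frac14+\frac\beta{24}.$$
Since $Z'/Z\le1/4$, we get $(\log D)'\le\frac14-1+\frac12+\frac1{12}<0$.

Next let $\beta\le3$, and put $t=r_1-1$ and $x=a_1\beta$. Since $a_2>a_1^2/2$, we have $t\ge x+x^2/2$. The function $t-\log(1+t)$ is increasing and $1+x+x^2/2\le e^x$, so $t-\log(1+t)\ge x^2/2$. Using $\log r_p\le r_p-1$ for $p\ge2$, we find
$$\log D(\beta)\le M(\beta):=\log Z(\beta)-\log2\beta+\frac\beta2-a_1^2\beta^2 .$$
The function $M$ is convex on $(0,3]$, because $\log Z$ is convex and $\beta^{-2}>2a_1^2$. The series for $Z$ gives $Z(0.9)<1.165$ and $Z(2.85)<1.643$. Hence $M(0.9)<-0.003$ and $M(2.85)<-0.006$, and so $D<1$ on $[0.9,2.85]$.

At $\beta=0.87$ we have $Z>1.158$, and $0.14<t<0.15$ by Lemma~\ref{lem-r}$(iii)$. Therefore $\prod_pr_p\ge(1+t)(1+\beta/4-t)>1.2276$, and $D>1.158\times1.2276^2/1.74>1$. This proves the assertions on $D$.

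At $\beta=2.85$ we have $r_1>1.559$, so $|c_1|=\gamma r_1/Z>0.136>e^{-2}$. The last assertion follows by monotonicity.
\end{proof}

\section{Infinite divisibility on the circle}\label{sec-circle}

\subsection{Preliminaries and notation}

Suppose that no $r_p$ vanishes. For $0<x<2\pi$, we define
\begin{equation}\label{eq-nu}
\nu_\gamma(x):=\frac1\pi\bigg(\frac12\log\frac Z{2\beta}+H\Big(\frac x{2\pi}\Big)+\sum_{p\ge1}\log|r_p|\cos px\bigg),
\qquad H(y):=\sum_{j\ge0}\Big(\frac1{j+y}-\frac1{j+1}\Big).
\end{equation}
This function is continuous, but it may take negative values. Since $H(1)=0$ and $H(y)-H(1-y)=\pi\cot\pi y$, it satisfies
\begin{equation}\label{eq-nuprop}
\nu_\gamma(x)=\frac2x+O(1),\qquad \nu_\gamma(2\pi-)=\frac{\log D}{2\pi},\qquad \nu_\gamma(x)-\nu_\gamma(2\pi-x)=\cot\frac x2 .
\end{equation}

\begin{lemma}\label{lem-nu}
For $p\ge1$, we have $\displaystyle\Theta^0_p:=\int_0^{2\pi}(e^{ipx}-1)\nu_\gamma(x)\,dx=\log|c_p|+i\pi$.
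\end{lemma}

\begin{proof}
By periodicity and the classical limits of the sine and cosine integrals,
$$\int_0^1(e^{2i\pi py}-1)H(y)\,dy=\lim_{N\to\infty}\bigg(\int_0^N\frac{e^{2i\pi pt}-1}t\,dt+\sum_{j=1}^N\frac1j\bigg)=-\log2\pi p+\frac{i\pi}2 .$$
The three terms of \eqref{eq-nu} therefore contribute $\log(2\beta/Z)$, $-2\log2\pi p+i\pi$ and $\log|r_p|$. Their sum is $\log(\gamma|r_p|/Zp^2)+i\pi$.
\end{proof}

A negative value of $\nu_\gamma$ does not by itself exclude infinite divisibility, since each $c_p$ has infinitely many logarithms. The next lemma deals with all the choices at once.

\begin{lemma}\label{lem-all}
Suppose that $gN(\mu,\gamma)$ is infinitely divisible, and let $(b,\sigma^2,\nu)$ be any triplet representing it. Then no $r_p$ vanishes and $\sigma=0$. Up to the reflection $x\mapsto2\pi-x$, the measure $\nu$ has density $\nu_\gamma+\tau$, where $\tau(x)=\sum_{p\ge1}t_p\sin px$ is a finite sum with integer coefficients. If all $r_p$ are positive, then all $t_p$ are even.
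\end{lemma}

\begin{proof}
After changing $b$ we have $c_p=e^{\Theta_p}\ne0$. By Lemma~\ref{lem-nu}, $\Theta_p-\Theta_p^0=i\pi m_p$ for $p\in\Z$, with integers $m_p=-m_{-p}$. The integer $m_p$ is even whenever $r_p>0$, and hence for all large $p$. By \eqref{eq-diff}, the finite real measure
$$\sigma^2\delta_0+2(1-\cos x)\big(\nu(dx)-\nu_\gamma(x)dx\big)$$
has Fourier coefficients $i\pi(2m_p-m_{p+1}-m_{p-1})$. They are purely imaginary, so the measure is odd. Thus $\sigma=0$, and $\nu$ has the same even part as $\nu_\gamma(x)dx$. Being positive, $\nu$ is then absolutely continuous.

By the Riemann--Lebesgue lemma, the integers $2m_p-m_{p+1}-m_{p-1}$ vanish for large $p$. So $m_p=Ap+B\sgn p+t_p$, where $A$ and $B$ are even integers and $(t_p)$ is a finitely supported integer sequence with $t_{-p}=-t_p$. It follows that $\nu$ has density
$$\nu(x)=\nu_\gamma(x)+\frac B2\cot\frac x2+\tau(x).$$
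Indeed $(1-\cos x)\cot\frac x2=\sin x$, so the two sides have the same Fourier coefficients after multiplication by $2(1-\cos x)$. As $x\downarrow0$, we have $x\nu(x)\to2+B$ and $x\nu(2\pi-x)\to-B$. Positivity forces $B\in\{0,-2\}$. By \eqref{eq-nuprop}, the reflection exchanges these two cases and replaces $\tau$ by $-\tau$.
\end{proof}

\subsection{The threshold and the L\'evy measures}

\begin{theorem}\label{thm-circle}${ }$\\
$(i)$ On the unit circle, $gN(\mu,\gamma)$ is infinitely divisible if and only if $\gamma\le\gamma_c$.\\
$(ii)$ If $\gamma\le\gamma_c$, then $\inf\nu_\gamma=\frac1{2\pi}\log D\ge0$, and
$$\mu+\pi+S_1\pmod{2\pi}\ \sim\ gN(\mu,\gamma),$$
where $(S_t)$ is the driftless subordinator with L\'evy density $\nu_\gamma$ on $(0,2\pi)$.\\
$(iii)$ No L\'evy process on the circle with law $gN(\mu,\gamma)$ at time one has a Brownian part. The L\'evy density of such a process is $2/|x|+O(1)$ on one side of the origin and is bounded on the other. If $0.02\le\gamma\le\gamma_c$, this density is $\nu_\gamma$ or its reflection.
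\end{theorem}

By $(iii)$, the process has to choose an orientation of the circle, and its law at time one keeps no trace of this choice. Some restriction on $\gamma$ is needed in the last assertion. Indeed $D\to\infty$ as $\gamma\to0$, so for small $\gamma$ all the functions $\nu_\gamma(x)+2\sin px$ are L\'evy densities of the same law. Table~\ref{tab} adds these results to the comparison made in \cite{CL12}.

\begin{table}[h]
\begin{center}
\begin{tabular}{lcc}
\hline
Distribution & Infinitely divisible & With symmetric roots\\
\hline
$vM(0,\kappa)$ & always \cite{Ken77} & always\\
$gN(0,\gamma)$ & if and only if $\gamma\le\gamma_c$ & never \cite{DMO23}\\
\hline
\end{tabular}
\end{center}
\caption{Divisibility of the von~Mises and geodesic Normal distributions on the circle.}\label{tab}
\end{table}

\begin{proof}
$(ii)$ Let $\beta\le\beta_c<1$ and $0<y<1$. Then
$$\pi\nu_\gamma(2\pi y)-\frac12\log D=H(y)-\sum_{p\ge1}(1-\cos2\pi py)\log r_p .$$
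We have $H(y)=\sum_j\frac{1-y}{(j+y)(j+1)}\ge\frac{\pi^2}6(1-y)$. Since $W>0$, the function $u''$ is convex. By $\log r_p\le r_p-1$ and Lemma~\ref{lem-r}$(i)$, the sum over $p$ is at most
$$\frac{u''(1)-u''(y)}{4\beta}\le\frac{u'''(1)}{4\beta}(1-y)=\frac{6\beta-\beta^2}4(1-y)\le\frac54(1-y).$$
As $\frac54<\frac{\pi^2}6$, the infimum of $\nu_\gamma$ is its limit at $2\pi$, which is nonnegative by Proposition~\ref{prop-crit}. The function $x\nu_\gamma(x)$ is bounded, so the subordinator exists. By Lemma~\ref{lem-nu} and the positivity of $r_p$, we have $E[e^{ipS_1}]=-|c_p|=c_p$ for $p\ge1$. Hence $S_1$ has the law of $X$ modulo $2\pi$.

$(i)$ Sufficiency follows from $(ii)$. Conversely, suppose that the law is infinitely divisible, and let $\nu=\nu_\gamma+\tau\ge0$ be given by Lemma~\ref{lem-all}. Since $\tau(2\pi)=0$, letting $x\uparrow2\pi$ gives a first necessary condition, $D\ge1$.

To obtain a second one, note that the odd part of $2(1-\cos x)\nu(x)$ is
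$$U(x):=\sin x+2(1-\cos x)\tau(x).$$
This is a sine polynomial with integer coefficients, and it is non-zero because $U'(0)=1$. Let $U_N\sin Nx$ be its leading term. Since $\sgn(\sin Nx)=\frac4\pi(\sin Nx+\frac13\sin3Nx+\cdots)$, we get
\begin{equation}\label{eq-rho}
-\log|c_1|=\int_0^{2\pi}(1-\cos x)\nu(x)\,dx\ge\frac12\int_0^{2\pi}|U|\ge\frac12\bigg|\int_0^{2\pi}U(x)\sgn(\sin Nx)\,dx\bigg|=2|U_N| .
\end{equation}
Hence $|c_1|\le e^{-2}$. By Proposition~\ref{prop-crit}, the first condition excludes $\beta_c<\beta\le2.85$ and the second excludes $\beta\ge2.85$.

$(iii)$ The first two assertions follow from Lemma~\ref{lem-all} and \eqref{eq-nuprop}. Let $0.02\le\gamma\le\gamma_c$. All $r_p$ are positive, so $\tau$ has even coefficients. If $\tau\ne0$, then $U_N$ is even, and \eqref{eq-rho} gives $|c_1|\le e^{-4}$. But at $\gamma=0.02$ we have $|c_1|\ge\gamma/Z>0.02/1.07>e^{-4}$, and $|c_1|$ increases with $\gamma$. Thus $\tau=0$.
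\end{proof}

\section{Infinite divisibility on compact Lie groups}\label{sec-group}

\subsection{Preliminaries and notation}

Let $G$ be a compact connected Lie group with a bi-invariant Riemannian metric. We refer to \cite{BD85} for the standard representation theory used below. Write a maximal torus as $T=\mathfrak t/\Lambda$, and identify its characters with
$$\Lambda^*=\{\lambda\in\mathfrak t:\lambda\cdot\Lambda\subset2\pi\Z\}.$$
Let $V$ be the Voronoi cell of $\Lambda$, so that $d_G(1,\exp x)=|x|$ for $x\in V$. A non-zero vector $v\in\Lambda$ is called \emph{relevant} if $F_v:=V\cap\{x\cdot v=|v|^2/2\}$ is a facet of $V$. Relevant vectors are primitive and generate $\Lambda$, and $F_{-v}=-F_v=F_v-v$. Integrals over a face are taken with respect to the Lebesgue measure of its dimension.

For a root $\alpha$, put $\alpha^\vee=2\alpha/|\alpha|^2$. Then $\alpha\in\Lambda^*$ and $2\pi\alpha^\vee\in\Lambda$. Let $\rho$ be half the sum of the positive roots, and set
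$$w(x)=e^{-\gamma|x|^2/2},\qquad P(x)=\prod_{\alpha>0}(1-e^{i\alpha\cdot x}),\qquad J(\lambda)=\int_VwPe^{i\lambda\cdot x},\qquad\Phi_v(\lambda)=\int_{F_v}wPe^{i\lambda\cdot x}.$$
Let $\pi_\lambda$ be the irreducible representation with highest weight $\lambda$, with character $\chi_\lambda$ and dimension $d_\lambda$. For $\theta\sim gN(\mu,\gamma)$, Schur's lemma and Weyl's formulas give
\begin{equation}\label{eq-weyl}
E[\pi_\lambda(\theta)]=c_\lambda\,\pi_\lambda(\mu),\qquad c_\lambda=\frac{J(\lambda)}{d_\lambda J(0)},\qquad d_\lambda=\prod_{\alpha>0}\frac{(\lambda+\rho)\cdot\alpha}{\rho\cdot\alpha},
\end{equation}
with $J(0)>0$. When $G$ is a torus, $P=1$ and $d_\lambda=1$.

Given a relevant vector $v$, we write $\bar\lambda$ for the orthogonal projection of $\lambda$ on $v^\perp$. We say that $\lambda\in\Lambda^*$ \emph{tends to infinity along $v$} if $\lambda\cdot v\to+\infty$ while $\bar\lambda$ stays bounded. Such sequences exist by Dirichlet's approximation theorem: for every $z\in\mathfrak t$, there are
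\begin{equation}\label{eq-dir}
\mbox{integers }N_j\to+\infty\mbox{ and characters }\lambda_j\in\Lambda^*\mbox{ such that }\lambda_j-N_jz\to0 .
\end{equation}

\begin{lemma}\label{lem-facet}
Let $\lambda$ tend to infinity along a relevant vector $v$.\\
$(i)$ We have $|\lambda|^2J(\lambda)=-\gamma|v|\,\Phi_v(\lambda)+o(1)$.\\
$(ii)$ If $P$ vanishes on $\partial V$, then $|\lambda|^3J(\lambda)=-2i\gamma\int_{F_v}w\,(v\cdot\nabla P)\,e^{i\lambda\cdot x}+o(1)$.
\end{lemma}

\begin{proof}
We apply Green's formula to $wP$ and $e^{i\lambda\cdot x}$. The boundary terms in which $w$ is not differentiated cancel between opposite facets. With $g=\Delta(wP)$, this leaves
$$-|\lambda|^2J(\lambda)=\int_Vge^{i\lambda\cdot x}+\frac\gamma2\sum_{v'\ \mathrm{relevant}}|v'|\,\Phi_{v'}(\lambda).$$
By the Riemann--Lebesgue lemma, all terms on the right tend to $0$ except the two equal terms $v'=\pm v$. This proves $(i)$.

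In case $(ii)$ the sum vanishes. One more integration by parts, in the direction $v$, gives in the same way
$$i|\lambda|\int_Vge^{i\lambda\cdot x}=\int_{F_v}\big(g(x)-g(x-v)\big)e^{i\lambda\cdot x}+o(1).$$
Now $g=w\big((\gamma^2|x|^2-\gamma\dim\mathfrak t)P-2\gamma\,x\cdot\nabla P+\Delta P\big)$, and $|x|=|x-v|$ on $F_v$. So the difference under the integral is $-2\gamma w\,v\cdot\nabla P$.
\end{proof}

\subsection{Flat tori}

\begin{proposition}\label{prop-torus}
If a $gN$ distribution on $\mathfrak t/\Lambda$ is infinitely divisible, then $\Lambda$ has an orthogonal basis.
\end{proposition}

\begin{proof}
We may assume that $\dim\mathfrak t\ge2$. Fix a relevant vector $v$. The polytope $K=F_v-v/2$ lies in $v^\perp$, and $K=-K$. Put $I(\eta)=\int_Kwe^{i\eta\cdot x}$. In \eqref{eq-ineq}, replace $\lambda$ by $\lambda+\lambda_j$, with $\lambda_j$ given by \eqref{eq-dir} for $z=v$, and multiply by $|\lambda_j|^4$. By Lemma~\ref{lem-facet}$(i)$, we obtain in the limit
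\begin{equation}\label{eq-K}
|I(\bar\lambda+\bar\xi)\,I(\bar\lambda-\bar\xi)|\le|I(\bar\lambda)|^2/|c_\xi|^2\qquad(\lambda,\xi\in\Lambda^*).
\end{equation}

Let $R$ be a facet of $K$, with outer unit normal $m\in v^\perp$, and let $h>0$ be the value of $m\cdot x$ on $R$. Now take $\lambda_j$ from \eqref{eq-dir} for $z=2\pi m/h$. We integrate by parts in the direction $m$. By the Riemann--Lebesgue lemma only the facets $\pm R$ contribute, and
$$|\lambda_j|\,I(\bar\lambda_j+\bar\xi)\longrightarrow2\int_Rw(x)\sin(\xi\cdot x)\qquad(\xi\in\Lambda^*).$$
This limit is $0$ for $\xi=0$. By \eqref{eq-K}, it is then $0$ for every $\xi$. So the image in $\mathfrak t/\Lambda$ of the measure $w\,dx$ on $R$ is symmetric, and therefore $R\subset-R+\Lambda$.

Hence there is $v'\in\Lambda$ such that $x-v'\in-R$ for all $x$ in a subset of $R$ of positive measure. This vector lies in $\Lambda':=\Lambda\cap v^\perp$, and it is non-zero because $v'\cdot m=2h$. For such $x$, the points $x+v/2$ and $x-v'+v/2$ lie in $V$ and are congruent modulo $\Lambda$. They therefore have the same norm, that is, $x\cdot v'=|v'|^2/2$. This must be the equation in $v^\perp$ of the hyperplane containing $R$.

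Since $R$ was arbitrary, $K$ contains the Voronoi cell of $\Lambda'$ in $v^\perp$. In particular $\Lambda'$ spans $v^\perp$. By convexity, $V$ contains the prism $K+[-v/2,v/2]$. So the covolume of $\Lambda$ is at least that of its sublattice $\Lambda'\oplus\Z v$, and the two lattices are equal. The marginal on $v^\perp/\Lambda'$ is an infinitely divisible $gN$ distribution, and we conclude by induction.
\end{proof}

\subsection{Non-abelian groups}

There are two obstructions, one coming from the moduli of the $c_\lambda$ and one from their signs. The Weyl group permutes the relevant vectors. We write $\mathcal W_v$ for the stabilizer of $v$. It is the Weyl group of the roots orthogonal to $v$, and it preserves $F_v$ and $w$.

\begin{lemma}\label{lem-mod}
If a $gN$ distribution on $G$ is infinitely divisible, then every relevant vector is central in the Lie algebra or parallel to a root.
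\end{lemma}

\begin{proof}
Suppose that a relevant vector $v$ is neither. We may take it dominant. Choose a simple ideal $\mathfrak g_1$ not orthogonal to $v$, and let $\omega$ be its highest root, so that $\pi_\omega$ is the adjoint representation on $\mathfrak g_1$. Put $h_\lambda=\operatorname{Re}\chi_\lambda/d_\lambda$. Decomposing $\pi_\omega\otimes\pi_\lambda$ gives
$$h_\omega h_\lambda=\sum_\delta q_\lambda(\delta)\,h_{\lambda+\delta},$$
where $q_\lambda$ is a probability on those weights $\delta$ of $\pi_\omega$ for which $\lambda+\delta$ is dominant. Moreover $q_\lambda(\omega)=d_{\lambda+\omega}/(d_\lambda d_\omega)\ge1/d_\omega$.

The matrices $\int\pi_\lambda\,dP_t$ form a continuous semigroup $e^{tL_\lambda}$. Taking moduli of determinants in \eqref{eq-weyl} shows that $c_\lambda\ne0$ and that $\psi(\lambda):=-\log|c_\lambda|=-\mathcal Lh_\lambda$. Hence
$$A(\lambda):=\sum_\delta q_\lambda(\delta)\big(\psi(\lambda+\delta)-\psi(\lambda)\big)=\mathcal L\big[(1-h_\omega)h_\lambda\big].$$

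\emph{Step 1.} We show that $A(\lambda)\to0$ for any sequence of dominant weights that tends to infinity along $v$ and satisfies $\psi(\lambda)=o(|\lambda|^2)$.

Let a superscript $(1)$ denote the component in $\mathfrak g_1$. The quadratic form $Y\mapsto-Y^2h_\lambda(1)$ is nonnegative and invariant. It therefore makes $\mathfrak g_1$ orthogonal to the complementary ideal, and is a multiple of the metric on $\mathfrak g_1$. Its trace on $\mathfrak g_1$ is the Casimir eigenvalue, which is at least $|\lambda^{(1)}|^2$. By \eqref{eq-hunt},
$$\psi(\lambda)\ge\frac{|\lambda^{(1)}|^2}{\dim\mathfrak g_1}\sum_i|Y_i^{(1)}|^2 .$$
As $|\lambda^{(1)}|/|\lambda|$ has a positive limit, all $Y_i^{(1)}$ vanish. Thus $h_\omega(\exp tY_i)=1$ for all $t$, and $A(\lambda)=\int h_\lambda(1-h_\omega)\,d\nu$. The measure $(1-h_\omega)\nu$ is finite and is carried by the elements acting non-trivially on $\mathfrak g_1$. At these elements $h_\lambda\to0$, by Ragozin's theorem applied to the corresponding simple factor of a finite cover of $G$. The claim follows by dominated convergence.

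\emph{Step 2.} Let $a$ be the number of positive roots not orthogonal to $v$. By \eqref{eq-weyl} and Lemma~\ref{lem-facet}$(i)$, there is $C>0$ such that, for dominant $\lambda$ tending to infinity along $v$,
\begin{equation}\label{eq-B}
|\lambda|^{a+2}|c_\lambda|=C\,B(\bar\lambda)+o(1),\qquad B(\eta):=\frac{|\Phi_v(\eta)|}{\prod_{\alpha>0,\,\alpha\perp v}(\eta+\rho)\cdot\alpha}.
\end{equation}
Let $\mathcal E\subset v^\perp$ be the closed set of all limits of $\bar\lambda$ along such sequences. On $\mathcal E$, the denominator of $B$ is bounded below by a positive constant. So $B$ is continuous on $\mathcal E$ and tends to $0$ at infinity.

We check that $B$ does not vanish identically on $\mathcal E$. No root is constant on $F_v$, and the relative interior of $F_v$ embeds in $T$. Hence $wP\,dx$ on $F_v$ defines a non-zero measure on $T$, and $\Phi_v(\xi)\ne0$ for some $\xi\in\Lambda^*$. By Weyl's denominator formula, $\Phi_v(\xi)$ is an alternating function of $\xi+\rho$ under $\mathcal W_v$. We may therefore assume that $\xi\cdot\alpha\ge0$ for the simple roots $\alpha\perp v$. Take $\lambda_j$ from \eqref{eq-dir} for $z=v$. For $\alpha\perp v$, the integers $\lambda_j\cdot\alpha^\vee$ tend to $0$. So $\xi+\lambda_j$ is eventually dominant, which gives $\bar\xi\in\mathcal E$ and $B(\bar\xi)>0$.

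\emph{Step 3.} The maximizers of $B$ on $\mathcal E$ form a non-empty compact set. Choose one of them, $\eta$, with $\eta\cdot\omega$ as large as possible. Take dominant weights $\lambda$ tending to infinity along $v$, such that $\bar\lambda\to\eta$ and the support of $q_\lambda$ is constant. For $\delta$ in this support we have $\eta+\bar\delta\in\mathcal E$, and \eqref{eq-B} gives
$$\psi(\lambda+\delta)-\psi(\lambda)\longrightarrow\log\frac{B(\eta)}{B(\eta+\bar\delta)}\in[0,+\infty].$$
Since $\omega$ is not parallel to $v$, we have $\bar\omega\cdot\omega>0$. By the choice of $\eta$, the limit is strictly positive for $\delta=\omega$. Hence $\liminf A(\lambda)>0$. But \eqref{eq-B} also gives $\psi(\lambda)=O(\log|\lambda|)$, and this contradicts Step~1.
\end{proof}

\begin{lemma}\label{lem-sign}
Suppose that $G$ has a simple Lie algebra and that every relevant vector is parallel to a root. Then no $gN$ distribution on $G$ has a convolution square root.
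\end{lemma}

\begin{proof}
Let a relevant vector $v$ be a positive multiple of a root $\alpha$. Since $v$ is primitive, $2\pi\alpha^\vee\in\Lambda$ and $\alpha\cdot v\in2\pi\Z$, we have either $v=\pi\alpha^\vee$ or $v=2\pi\alpha^\vee$. We choose $v$ of the first kind if there is one, and we take it dominant.

Write $P=(1-e^{i\alpha\cdot x})P_+P_0$. Here $P_0$ collects the factors of the positive roots orthogonal to $\alpha$, and $P_+$ those of the roots $\delta\ne\alpha$ with $\delta\cdot\alpha>0$. On the latter roots, $\delta\mapsto\delta'=(\delta\cdot\alpha^\vee)\alpha-\delta$ is an involution without fixed points. For $x\in F_v$ we have $(\delta+\delta')\cdot x=\delta\cdot v\in2\pi\Z$. So on $F_v$ the function $P_+$ is a product of terms $|1-e^{i\delta\cdot x}|^2$. It is $\mathcal W_v$-invariant, and by Weyl's denominator formula the average of $P_0$ over $\mathcal W_v$ is $|P_0|^2/|\mathcal W_v|$. No root other than $\pm\alpha$ is constant on $F_v$, so
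$$\Pi:=\int_{F_v}wP_+P_0=\frac1{|\mathcal W_v|}\int_{F_v}wP_+|P_0|^2>0 .$$

If $v=\pi\alpha^\vee$, then $\alpha\cdot x=\pi$ on $F_v$, and $\Phi_v(N\alpha)=2\Pi$ for even $N$. Otherwise all relevant vectors are of the second kind, so $P$ vanishes on $\partial V$. On $F_v$ we then have $\alpha\cdot x=2\pi$ and $v\cdot\nabla P=-4i\pi P_+P_0$. Lemma~\ref{lem-facet} gives, as $N\to\infty$ through even values,
$$|N\alpha|^2J(N\alpha)\to-2\gamma|v|\,\Pi\qquad\mbox{or}\qquad|N\alpha|^3J(N\alpha)\to-8\pi\gamma\,\Pi,$$
respectively. In both cases $c_{N\alpha}<0$ for all large even $N$.

The dimension $d_{N\alpha}$ is a polynomial in $N$ with rational coefficients and constant term $1$. It is therefore odd whenever $N$ is a multiple of twice their common denominator. Fix a large $N$ of this form. The representation $\pi_{N\alpha}$ is self-dual, because $-\alpha$ lies in the Weyl orbit of $\alpha$. Having odd dimension, it is realized by real orthogonal matrices, which have determinant $1$ since $G$ is connected. If $Q*Q=gN(\mu,\gamma)$ for a probability measure $Q$, then \eqref{eq-weyl} gives
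$$\Big(\det\int\pi_{N\alpha}\,dQ\Big)^2=c_{N\alpha}^{\,d_{N\alpha}}<0,$$
which is impossible for a real matrix.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm-group}
Let $G$ be a non-trivial compact connected Lie group with a bi-invariant Riemannian metric, and let $\mu\in G$ and $\gamma>0$. Then $gN(\mu,\gamma)$ is infinitely divisible if and only if $G$ is an orthogonal product of circles whose lengths are all at most $2\pi\sqrt{\gamma_c/\gamma}$.
\end{theorem}

No symmetry or invariance under conjugation is required of the convolution roots. On $SO(3)$ and $SU(2)$, Lemma~\ref{lem-sign} applies directly and gives more: a geodesic Normal rotation is never the product of two independent rotations with the same law.

\begin{proof}
On an orthogonal product of groups, a $gN$ distribution is the product of $gN$ distributions on the factors. It is infinitely divisible if and only if each of them is. On a circle of length $\ell$, rescaling replaces $\gamma$ by $\gamma(\ell/2\pi)^2$. So Theorem~\ref{thm-circle} and Proposition~\ref{prop-torus} prove the result when $G$ is a torus.

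Now let $G$ be arbitrary, and suppose that $gN(\mu,\gamma)$ is infinitely divisible. The Lie algebra is the orthogonal sum of its centre and its simple ideals. Let $G_0,G_1,\ldots,G_s$ be the corresponding connected subgroups, and let $\Lambda_0,\Lambda_1,\ldots,\Lambda_s$ be the intersections of $\Lambda$ with these summands. By Lemma~\ref{lem-mod}, each relevant vector lies in some $\Lambda_i$. Since relevant vectors generate $\Lambda$, we have $\Lambda=\bigoplus_i\Lambda_i$.

The covering $G_0\times\cdots\times G_s\to G$ has kernel isomorphic to $\Lambda/\bigoplus_i\Lambda_i$, so it is an isometric isomorphism. If $s\ge1$, the relevant vectors of $\Lambda_1$ are relevant for $\Lambda$, and hence parallel to roots. By Lemma~\ref{lem-sign}, the marginal on $G_1$ then has no square root, which is a contradiction. Hence $G=G_0$ is a torus.
\end{proof}

\end{document}
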